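\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}

\begin{document}

\begin{center}
{\Large\bf Exact Quadrature for the Shapley Values of $n$-Player Product Games Needs $n-O(\log n)$ Nodes If the Nodes Are Rational}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract}

\medskip
The Shapley value of a player in an $n$-player product game is the integral over $[0,1]$ of a polynomial of degree less than $n$. Gauss--Legendre quadrature evaluates it exactly with $\lceil n/2\rceil$ nodes, which are in general irrational. Interpolation at rational points uses $n$ nodes. We prove that almost none of this factor of two can be recovered with rational nodes.

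If a quadrature rule with $a$ rational nodes, $b$ irrational nodes and arbitrary weights is exact for all $n$-player product games, then
\[
n\le a+2b+\tfrac32\log_2\bigl(n\log_2 2n\bigr).
\]
The coefficients of $a$ and $b$ are best possible. For $b=0$ we sharpen the bound to $a\ge n-\log_2n-O(\log\log n)$. The sharper bound holds for all $2$-adic nodes, and for those it is optimal. Whether rational nodes achieve a logarithmic saving is left open. Both bounds also hold for deterministic adaptive algorithms that compute one Shapley value of an arbitrary game exactly from single values or partial derivatives of its multilinear extension.

For every Jacobi or Laguerre weight with rational parameters, and for the Hermite weight, we show that exactness in degrees below $n$ requires $n-O(\log n)$ nodes if the nodes are algebraic of bounded degree. Hence Hausdorff's rational quadrature of 1909 is optimal up to an additive logarithmic term. The proofs rest on one partial-fraction identity, estimated $p$-adically.

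\section{Known exact quadrature methods for the Shapley value and the research gap}

\subsection{The integral representation}

Let $v$ be a real-valued game on $\{1,\dots,n\}$, with $v(\emptyset)=0$ and multilinear extension
\[
f(x)=\sum_S v(S)\prod_{j\in S}x_j\prod_{j\notin S}(1-x_j).
\]
By Owen (1972), its Shapley value is
\begin{equation}\label{eq:owen}
\phi_i(v)=\int_0^1\partial_if(t,\dots,t)\,dt .
\end{equation}
A product game has the form $v(S)=\prod_{j\in S}u_j-1$. Up to sign, this class contains the network game $T(S)=1-\prod_{j\in S}(1-p_j)$ of Wei and Wei (2025), for which
\begin{equation}\label{eq:product}
\phi_i(T)=p_i\int_0^1\prod_{j\ne i}(1-p_jt)\,dt .
\end{equation}

\subsection{Exact rules}

A quadrature rule $g\mapsto\sum_{q=1}^m\omega_q\,g(x_q)$ with distinct nodes has \emph{order} $n$ if it integrates all polynomials of degree less than $n$ exactly. The polynomials $(1-pt)^{n-1}$, $0<p<1$, span this space. So a rule for $\int_0^1$ is exact for all $n$-player product games, or just for all the games in \eqref{eq:product}, precisely when it has order $n$.

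The Gauss--Legendre rule has order $2m$. It underlies QuadraSHAP (Mohammadi et al.\ 2026) and the quadrature computation of the anchor value $\phi_1$ by Wei and Wei (2025). In both methods the work is proportional to $m$.

\subsection{The gap and the scope of this study}

\paragraph{1. The gap.}
Wei and Wei point out that the exactness of these methods depends on irrational nodes. To obtain exact rational output they give up quadrature and expand polynomials. Is there a rule with rational nodes and nearly Gaussian efficiency, or even one with $0.99n$ nodes? Counting parameters does not exclude this. The real rules of order $n$ with $m$ nodes form a family of dimension $2m-n$, and the question is whether this family has a rational point.

\paragraph{2. Hausdorff's equations.}
The same question arises in number theory. In simplifying Hilbert's solution of Waring's problem, Hausdorff (1909) constructed a rule of order $n$ for the weight $e^{-t^2}$ with $n$ rational nodes. Sawa and Uchida (2018, Problem 5.1) ask for which numbers of nodes and which degrees such rules exist.

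\paragraph{3. Scope of this study.}
We answer both questions up to an additive term $O(\log n)$. No condition is imposed on the signs of the weights, or on the location or height of the nodes.
\begin{itemize}
\item A rule for $\int_0^1$ of order $n$, with $a$ rational and $b$ irrational nodes, satisfies $n\le a+2b+O(\log n)$ (Theorem~\ref{thm:main}). Thus almost every unit of order beyond interpolation costs one irrational node.
\item For exact deterministic computation on arbitrary games, the same bound holds when evaluations may be adaptive and off the diagonal (Theorem~\ref{thm:probe}).
\item For $\int_0^1$ with nodes in the $2$-adic field $\Q_2$, the least number of nodes is $n-\log_2n+O(\log\log n)$ (Theorem~\ref{thm:sharp}).
\item For each classical weight with rational parameters, nodes of bounded algebraic degree save only $O(\log n)$ evaluations (Theorem~\ref{thm:classical}).
\end{itemize}

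\subsection*{Organization of the Paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:identity} derives the basic identity and inequality. Section~\ref{sec:main} applies them to rational nodes, Section~\ref{sec:sharp} to $2$-adic nodes, and Section~\ref{sec:classical} to algebraic nodes and other weights. Section~\ref{sec:examples} gives examples and states what remains open. Appendix~I contains an independent elementary proof of the bound $n-O(\log n)$ for rational rules on $[0,1]$.

\section{Related work: the arithmetic of quadrature nodes}\label{sec:related}

\paragraph{Gauss nodes.}
Stieltjes conjectured that the Legendre polynomials are irreducible, apart from the factor $x$ in odd degree. Holt (1912) and Wahab (1952) proved many cases by divisibility arguments, and Wei and Wei (2025) survey later progress. These results concern the single rule with $n=2m$.

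\paragraph{Rules close to the Gauss rule.}
Sawa and Uchida (2018) exclude rational Hermite rules of order $2m-1$ for certain $m$, by studying $\Q_2$-points on a hyperelliptic curve. Sawa and Uchida (2020) obtain further nonexistence results from Christoffel--Darboux kernels and Newton polygons. Matsumura (2022) treats the Bessel case and constructs rational rules of order $m+1$ there. These papers are the closest to ours, and $2$-adic obstructions already appear in the first of them.

\paragraph{Binary forms.}
A rule of order $n$ expresses a binary form of degree $n-1$ as a linear combination of powers of linear forms. Reznick (2010) studies how the least number of terms depends on the field.

\paragraph{Position of this work.}
For the weights considered here, the nonexistence results that we know lie within a bounded distance of the Gauss bound $m=n/2$. Ours reach from there to $m=n-O(\log n)$. Several tools are classical. They include the Riesz--Shohat description of exact rules, the Pad\'e approximant attached to a rule, and the substitution method for tensor rank. We use the logarithmic derivative to remove multiplicities, as in the Mason--Stothers theorem and R\'edei's work on lacunary polynomials. The rescaled exponential in Section~\ref{sec:classical} goes back to Dwork.

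\section{From exact rules to admissible polynomials}\label{sec:setup}

\subsection{Setting and notation}

A \emph{classical weight} will mean one of the following, where $\alpha,\beta$ are positive rational numbers:
\[
t^{\alpha-1}(1-t)^{\beta-1}\text{ on }(0,1),\qquad
t^{\alpha-1}e^{-t}\text{ on }(0,\infty),\qquad
e^{-t^2}\text{ on }\mathbb R .
\]
These are the Jacobi, Laguerre and Hermite weights. The Shapley value uses the \emph{uniform} weight, the Jacobi weight with $\alpha=\beta=1$. Let $L$ denote integration against the weight, normalized by $L(1)=1$. Its moments are rational, so $L$ acts on polynomials over any field of characteristic zero, and rules make sense over any such field. The field is $\C$ unless we say otherwise, and \emph{irrational} means not in $\Q$.

\begin{definition}
A nonzero polynomial $Q$ is \emph{$(n,r)$-admissible} if $r\ge1$, $\deg Q+r\le n$, and
\[
L(t^kQ)=0\qquad(0\le k<r).
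\]
Repeated roots are allowed. Since $L(1)=1$, necessarily $n\ge2$.
\end{definition}

If a rule of order $n$ has $m<n$ nodes, then $Q=\prod_q(t-x_q)$ is $(n,n-m)$-admissible, because the rule vanishes on multiples of $Q$. Conversely, if this $Q$ is $(n,n-m)$-admissible, division by $Q$ shows that the interpolatory rule on its roots has order $n$ (Shohat 1937). Our lower bounds are trivial for $m\ge n$, so the task is to bound $r$.

\subsection{$p$-adic norms}

From now on $|\cdot|$ is the absolute value of $\C_p$, with $|p|=1/p$, and $\langle y\rangle=\max(1,|y|)$. The field generated by finitely many complex numbers embeds in $\C_p$. Such an embedding preserves admissibility, rationality and algebraic degree. We may therefore assume that $Q\in\C_p[t]$.

We need a few standard facts (Robert 2000, Chapter 6). For $s>0$ put $\|\sum g_ix^i\|_s=\max_i|g_i|s^i$, and write $\|\cdot\|=\|\cdot\|_1$. These norms are multiplicative. They extend to rational functions, for which $\|g\|_s$ is continuous in $s$. A rational function $g$ without poles in $s_0<|x|<1$ has a Laurent expansion $\sum g_ix^i$ there, and the same formula gives $\|g\|_s$ for $s_0<s<1$. By partial fractions, $g_{-1}$ is the sum of the residues of $g$ in $|x|<1$. We denote this sum by $\Res g$. Letting $s\to1$ gives
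\begin{equation}\label{eq:cauchy}
|g_i|\le\|g\|\quad(i\in\Z),\qquad |\Res g|\le\|g\|,\qquad \Res(g')=0 .
\end{equation}

\section{The defect of an exact rule}\label{sec:identity}

\subsection{The defect identity}

Integration by parts gives, for each classical weight, polynomials $\sigma=\sigma_2t^2+\sigma_1t+\sigma_0$ and $\tau=\tau_1t+\tau_0$ such that
\begin{equation}\label{eq:pearson}
L(\sigma g'+\tau g)=0\quad\text{for every polynomial }g .
\end{equation}
For the uniform weight, $\sigma=t(1-t)$ and $\tau=\sigma'$. Lemmas~\ref{lem:identity} and~\ref{lem:basic} use only \eqref{eq:pearson} and $L(1)=1$. Define
\[
F(x)=\sum_{k\ge0}L(t^k)\,x^{-k-1},\qquad \mathcal DY=(\sigma Y)'-\tau Y,\qquad c=\sigma_2-\tau_1 .
\]
We have
\begin{equation}\label{eq:adjoint}
g\,\mathcal DY=(\sigma gY)'-(\sigma g'+\tau g)Y .
\end{equation}
By \eqref{eq:pearson}, the coefficient of $x^{-1}$ in $g\,\mathcal DF$ vanishes for every polynomial $g$. So $\mathcal DF$ contains no negative powers, and its leading term gives $\mathcal DF=c$.

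Let $Q$ be $(n,r)$-admissible. Then $QF=P+U$, where
\[
P(x)=L\Bigl(\frac{Q(x)-Q(t)}{x-t}\Bigr),\qquad U(x)=\sum_{k\ge r}L(t^kQ)\,x^{-k-1}.
\]
Put $R=P/Q$. If $Q$ comes from a rule, then $R=\sum_q\omega_q/(x-x_q)$. The \emph{defect}
\[
\Delta=c-\mathcal DR=\mathcal D(U/Q)
\]
is a rational function. It measures how far $R$ is from solving the differential equation of $F$.

\begin{lemma}[Defect identity]\label{lem:identity}
For every polynomial $H$ of degree less than $r$,
\[
H(x)\,Q(x)\,\Delta(x)=\sum_{y}\frac{\sigma(y)H(y)P(y)}{x-y},
\]
where $y$ runs over the roots of $Q$, counted with multiplicity.
\end{lemma}

\begin{proof}
At infinity, $U=O(x^{-r-1})$, and $\mathcal D$ raises degrees by at most one. Hence $Q\Delta=O(x^{-r})$, and the left side vanishes at infinity. On the other hand,
\[
Q\Delta=cQ-\mathcal DP+\sigma P\,\frac{Q'}{Q},\qquad \frac{Q'}Q=\sum_y\frac1{x-y}.
\]
So the two sides have the same poles and principal parts. Both vanish at infinity, so they are equal.
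\end{proof}

\subsection{The basic inequality}

Scale $Q$ so that $\|Q\|=1$. For a root $y$ of $Q$, put
\[
\theta(y)=|P(y)|\,\langle y\rangle^{r+1},\qquad\text{and let}\qquad M=\max_{0\le k<n}|L(t^k)| .
\]

\begin{lemma}\label{lem:basic}
We have $\|R\|=\|P\|\le M$, and $\theta(y)\le M$ for every root $y$. If $\deg H<r$, then
\begin{equation}\label{eq:basic}
\|H\|\,\|\Delta\|\le\max_{Q(y)=0}\ \theta(y)\,\frac{|\sigma(y)H(y)|}{\langle y\rangle^{r+2}} .
\end{equation}
\end{lemma}

\begin{proof}
The formula for $P$ gives $\|P\|\le M$. This also bounds $\theta(y)$ when $|y|\le1$. Let $|y|>1$. The polynomial $(t^r-y^r)/(t-y)$ has degree less than $r$, so
\[
P(y)=L\Bigl(\frac{Q}{t-y}\Bigr)=y^{-r}L\Bigl(\frac{t^rQ}{t-y}\Bigr).
\]
The last polynomial has degree less than $n$ and norm $1/|y|$. Thus $\theta(y)\le M$. Finally, take norms in Lemma~\ref{lem:identity} and use $\|x-y\|=\langle y\rangle$.
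\end{proof}

\begin{lemma}\label{lem:uniform}
For the uniform weight, $M\le n$ and $\|\Delta\|\ge1$.
\end{lemma}

\begin{proof}
The moments satisfy $|1/(k+1)|\le k+1$. Here $\Delta=1-\sigma R'$ and $\|\sigma\|=1$. By \eqref{eq:cauchy},
\[
\|\Delta\|=\|\Delta/\sigma\|\ge\Bigl|\Res\Bigl(\frac1{x(1-x)}-R'\Bigr)\Bigr|=1 .\qedhere
\]
\end{proof}

So a polynomial of norm $1$ and degree less than $r$ cannot be very small at all the nodes. But there are such polynomials, of degree only $O(\log n)$, that are small in the sense of \eqref{eq:basic} at every rational number. This is the source of all the bounds below.

\section{Lower bounds for rational nodes}\label{sec:main}

In this section and the next, the weight is uniform and $p=2$.

\subsection{Quadrature rules}

Divide $\Q_2$ into three classes,
\[
X_0=2\Z_2,\qquad X_1=1+2\Z_2,\qquad X_\infty=\Q_2\setminus\Z_2 .
\]
Let $\theta_\nu$ be the maximum of $\theta(y)$ over the roots of $Q$ in $X_\nu$, or $0$ if there are none.

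\begin{lemma}\label{lem:test}
Let $Q$ be $(n,r)$-admissible, with at most $b$ distinct roots outside $\Q_2$. If the integers $k_0,k_1,k_\infty\ge1$ satisfy $b+k_0+k_1+k_\infty\le r+2$, then
\[
\|\Delta\|\le\max_\nu\ \theta_\nu\,|(2k_\nu)!| .
\]
\end{lemma}

\begin{proof}
Let $H_0$ have norm $1$ and degree at most $b$, and vanish at the roots outside $\Q_2$. Put
\[
B(x)=\prod_{i=0}^{k_0-1}(x-2i)\prod_{i=0}^{k_1-1}(x-1-2i)\prod_{i=0}^{k_\infty-1}(1-2ix).
\]
Then $\|B\|=1$, $\sigma$ divides $B$, and $\deg B=k_0+k_1+k_\infty-1$. So $H=H_0B/\sigma$ is a polynomial of norm $1$ and degree less than $r$. For $u\in\Z_2$,
\[
\Bigl|\prod_{i=0}^{k-1}(2u-2i)\Bigr|=\Bigl|2^kk!\binom uk\Bigr|\le|2^kk!|=|(2k)!| .
\]
Apply this with $2u=y$, $2u=y-1$ or $2u=1/y$, according to the class of $y$. For $y\in X_\nu$ it gives
\[
|B(y)|\le|(2k_\nu)!|\,\langle y\rangle^{k_0+k_1+k_\infty}.
\]
Since $|H_0(y)|\le\langle y\rangle^b$, the claim follows from \eqref{eq:basic}.
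\end{proof}

Define
\[
\kappa(n)=\max\{k\ge0:\ \ord_2((2k)!)\le\log_2n\}.
\]
Legendre's formula gives $\ord_2((2k)!)\ge\max\{k,\,2k-\log_2(k+1)\}$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(n)\le\tfrac12\log_2\bigl(n\log_22n\bigr).
\end{equation}

\begin{theorem}[Rational and irrational nodes]\label{thm:main}
For the uniform weight, let $Q\in\C_2[t]$ be $(n,r)$-admissible with at most $b$ distinct roots outside $\Q_2$. Then $r\le b+3\kappa(n)$. Consequently, every rule for $\int_0^1$ of order $n$ with $a$ rational and $b$ irrational nodes satisfies
\[
n\le a+2b+3\kappa(n)\le a+2b+\tfrac32\log_2\bigl(n\log_22n\bigr).
\]
\end{theorem}

\begin{proof}
Suppose that $r\ge b+3\kappa(n)+1$. Then Lemma~\ref{lem:test} applies with all $k_\nu=\kappa(n)+1$, for which $|(2k_\nu)!|<1/n$. Since $\theta_\nu\le n$, it gives $\|\Delta\|<1$. This contradicts Lemma~\ref{lem:uniform}. For a rule with $a+b<n$, take $r=n-a-b$.
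\end{proof}

\begin{remark}
The coefficients of $a$ and $b$ cannot be lowered. Let $W$ be monic of degree $a$ with distinct negative rational roots. Let $H$ be the orthogonal polynomial of degree $b$ for the positive weight $W$ on $[0,1]$. The roots of $WH$ are the nodes of a rule of order $a+2b$, and at least $a$ of them are rational.
\end{remark}

\subsection{Adaptive evaluation of the multilinear extension}

A \emph{probe} of a game $v$ is specified by $n$ pairs $(\xi_j,\eta_j)\in\mathbb R^2$. It returns the single number
\[
\sum_Sv(S)\prod_{j\in S}\xi_j\prod_{j\notin S}\eta_j .
\]
It is \emph{rational} if all $\xi_j,\eta_j$ are rational. The pairs $(x_j,1-x_j)$ give $f(x)$, and replacing a pair by $(1,-1)$ differentiates in that variable. By \eqref{eq:owen}, $\lceil n/2\rceil$ real probes determine $\phi_1$, and so do $n$ rational probes.

\begin{theorem}[Adaptive algorithms]\label{thm:probe}
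Suppose that a deterministic algorithm accesses the game only through probes and returns $\phi_1(v)$ exactly for every $n$-player game $v$. It may choose the probes adaptively and process the answers in any way. If on some game it makes $a$ rational and $b$ other probes, then
\[
n\le a+2b+3\kappa(n).
\]
\end{theorem}

\begin{proof}
Fix that game $v$, and assume $m=a+b<n$. Consider games
\[
u(S)=\prod_{j\in S}g_j\prod_{j\notin S}h_j,\qquad (g_1,h_1)=(1,0).
\]
A probe of $u$ returns $\prod_j(\xi_jg_j+\eta_jh_j)$. For $q=1,\dots,m$, choose $(g_{q+1},h_{q+1})\ne(0,0)$ so that factor $q+1$ vanishes in the $q$-th probe made on $v$. Choose this pair rational if the probe is rational. Then
\[
Q(t)=\prod_{j=2}^{m+1}\bigl(g_jt+h_j(1-t)\bigr)
\]
is nonzero, has degree at most $m$, and has at most $b$ irrational roots.

Let $0\le k<n-m$. Give $k$ of the remaining players the pair $(1,0)$ and the others the pair $(1,1)$. By \eqref{eq:owen}, $\phi_1(u)=L(t^kQ)$. For any $\varepsilon\ne0$, the algorithm receives the same answers on $v+\varepsilon u$ as on $v$, and so returns the same number. Hence $L(t^kQ)=0$. Thus $Q$ is $(n,n-m)$-admissible, and Theorem~\ref{thm:main} applies.
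\end{proof}

\begin{remark}
Suppose the algorithm need only be correct on hitting functions $v(S)=\mathbb P(X\cap S\ne\emptyset)$ of arbitrary random sets $X$. The bound still holds on every network game $T$ with all $p_j\in(0,1)$. Indeed, every set then has positive probability, so $T+\varepsilon u$ is a hitting function for small $\varepsilon$ by M\"obius inversion.
\end{remark}

\section{The sharp saving for $2$-adic nodes}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For the uniform weight, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] An $(n,r)$-admissible polynomial with all its roots in $\Q_2$ has $r\le\log_2n+O(\log\log n)$.
\item[(b)] There is a rule of order $n$ with $n-\log_2n+O(\log\log n)$ nodes whose node polynomial lies in $\Q[t]$ and splits over both $\mathbb R$ and $\Q_2$.
\end{enumerate}
Hence the least number of nodes in $\Q_2$ is $n-\log_2n+O(\log\log n)$. The rules of Theorem~\ref{thm:main} and the algorithms of Theorem~\ref{thm:probe} satisfy $a\ge n-\log_2n-O(\log\log n)$ when $b=0$.
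\end{theorem}

The last sentence follows from (a), applied to the admissible polynomials in the proofs of those theorems. To prove (a), we show that $\theta_0,\theta_1,\theta_\infty$ cannot all be much larger than $\|\Delta\|$. Assume $n\ge16$ and write $\lambda=\log_2n$.

\subsection{The bound on the saving}

\begin{lemma}\label{lem:local}
Let $A=\sum_{i\ge0}A_iy^i$ and $V=\sum_{i\in\Z}V_iy^i$ be series over $\C_2$ with
\[
|A_i|\le n+1+i,\qquad |V_i|\le1,\qquad |V_{-i}|\le2^{-i}\qquad(i\ge0).
\]
Suppose that $\|A\|_{1/2}\ge\theta\ge1$. Suppose also that every coefficient of $G=yA'+VA$ has absolute value at most $\Omega$, where $\Omega\ge1$. Then there is an integer $z$ with $0\le z=O(\lambda^2)$ and $|z+V_0|\le5\Omega/\theta$.
\end{lemma}

\begin{proof}
Choose $s\in[2^{-2/\lambda},2^{-1/\lambda}]$ with $\log_2s$ irrational. All the series converge in the norm $\|\cdot\|_s$. For $i\ge1$,
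\[
|G_{-i}|=\Bigl|\sum_{l\ge0}A_lV_{-i-l}\Bigr|\le(n+1)2^{-i}.
\]
So $|G_{-i}|s^{-i}\le(n+1)(2s)^{-\lambda}\le5$ for $i>\lambda$. Every other term of $G$ has norm at most $\Omega s^{-\lambda}\le4\Omega$. Hence $\|G\|_s\le5\Omega$.

By the choice of $s$, the series $A$ has a unique term $A_zy^z$ of largest norm. From
\[
1\le\theta\le\|A\|_s\le(n+1+z)2^{-z/\lambda}
\]
we get $z=O(\lambda^2)$. Write $A=A_zy^z(1+h)$ with $\|h\|_s<1$. Then $\log(1+h)$ converges, and
\[
G/A=z+y\bigl(\log(1+h)\bigr)'+V .
\]
The constant term of this series is $z+V_0$, and $\|G/A\|_s\le5\Omega/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Put $\Omega=\|\Delta\|\ge1$ and $\theta=\min_\nu\theta_\nu$. We claim that
\begin{equation}\label{eq:small}
\theta\le C\lambda^2\Omega
\end{equation}
for an absolute constant $C\ge1$. We may assume $\theta\ge1$. Let $e_0$ and $e_1$ count the roots in $X_0$ and $X_1$, with multiplicity. We apply Lemma~\ref{lem:local} three times, with the following data, expanded on $\frac12<|y|<1$. Primes in the table denote derivatives in $x$.
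\[
\begin{array}{ccccc}
\toprule
y&A&V&V_0&G\\
\midrule
x&P&-xQ'/Q&-e_0&xQR'\\
1-x&P&(1-x)Q'/Q&-e_1&-(1-x)QR'\\
1/x&x^{r+1}U&r+1+xQ'/Q&r+1+e_0+e_1&-x^{r+2}Q\Delta/\sigma\\
\bottomrule
\end{array}
\]
We check the hypotheses. No root of $Q$ lies in any of the three annuli. Expanding each term of $Q'/Q$ as a geometric series gives the bounds on $V$ and the listed values of $V_0$.

Each $G$ is a rational function without poles in its annulus. Its norm is at most $\Omega$, since $R'=(1-\Delta)/\sigma$. By \eqref{eq:cauchy}, so are its coefficients.

In the first two rows, $|A_i|\le\|P\|\le n$. In the third, $A_i=L(t^{r+i}Q)$, so $|A_i|\le n+1+i$. The series $F$ converges for $|x|>1$, so $QF=P+U$ and $\sigma F'=1$ hold there. This justifies the third formula for $G$, and shows that $U=-P$ at the roots in $X_\infty$. In each row, evaluating $A$ at the roots in the corresponding class now gives $\|A\|_{1/2}\ge\theta_\nu\ge\theta$.

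The lemma provides integers $z_0,z_1,z_\infty\ge0$. The three values of $V_0$ add up to $r+1$. So the positive integer $Z=z_0+z_1+z_\infty+r+1$ satisfies
\[
1/Z\le|Z|\le5\Omega/\theta .
\]
Theorem~\ref{thm:main} gives $r=O(\lambda)$, hence $Z=O(\lambda^2)$. This proves \eqref{eq:small}.

For a class with $\theta_\nu=\theta$, choose $k_\nu=O(\log\lambda)$ with $|(2k_\nu)!|<1/(C\lambda^2)$. For the other two classes, take $k_\nu=\kappa(n)+1$. If $\sum_\nu k_\nu\le r+2$, Lemma~\ref{lem:test} gives $\Omega<\Omega$. Therefore $r\le2\kappa(n)+O(\log\lambda)$, and \eqref{eq:kappa} completes the proof.
\end{proof}

\subsection{A matching construction}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $r$ be the largest integer with $2^{r+2}r^3\le n/2$, and put $m=n-r$. Then $r=\log_2n-O(\log\log n)$. Choose powers of two $d$ and $J$ with
\[
r\le d<2r,\qquad 2^{r+1}r^3<J\le2^{r+2}r^3\le m .
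\]
Put $B=\prod_{i=0}^{r-1}(t-i)$ and $Q_0=(t^{d-r}B)^{J/d}$. We claim that
\begin{equation}\label{eq:seed}
|L(hQ_0)|\le2r^2\quad(h\in\Z[t],\ \deg h<r),\qquad
\Bigl|L\Bigl(\frac{Q_0}{t-i}\Bigr)\Bigr|=J\quad(0\le i<r).
\end{equation}
The equality holds because $Q_0/(t-i)$ is a monic integer polynomial of degree $J-1$. For the inequality, let $k<r$ and use
\[
(k+1)L(t^kQ_0)=Q_0(1)-L(t^{k+1}Q_0').
\]
The coefficients of $Q_0'$ are divisible by $J/d$, and the moments involved have absolute value at most $J$. Hence $|L(t^kQ_0)|\le(k+1)d\le2r^2$.

Now replace the roots of $Q_0/B$ by distinct negative integers that are $2$-adically close to them. Multiply the result by $m-J$ factors $1+2^jt$ with distinct large $j$. We obtain a polynomial $W\in\Z[t]$ of degree $m-r$, positive on $[0,1]$, with distinct negative rational roots. It can be made arbitrarily close to $Q_0/B$ in the $2$-adic norm. We may therefore assume that \eqref{eq:seed} holds with $BW$ in place of $Q_0$.

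Let $H\in\Q[t]$ be the monic orthogonal polynomial of degree $r$ for the weight $W$. It has $r$ simple roots in $(0,1)$. So $WH$ is $(n,r)$-admissible and has $m$ distinct real roots. It remains to show that $H$ splits over $\Q_2$.

Write $H=B\bigl(1+\sum_{i<r}\varepsilon_i/(t-i)\bigr)$. Choose $l$ with $|\varepsilon_l|=\delta:=\max_i|\varepsilon_i|$, and put $B_l=B/(t-l)$. Orthogonality of $H$ to $B_l$ reads
\[
L(B_lBW)+\sum_{i<r}\varepsilon_i\,L\Bigl(\frac{B_l}{t-i}\,BW\Bigr)=0 .
\]
By \eqref{eq:seed}, the first term and the integrals with $i\ne l$ have absolute value at most $2r^2$. For $i=l$, write $B_l=B_l(l)+(t-l)h$ with $h\in\Z[t]$. Since $|B_l(l)|=|l!\,(r-1-l)!|\ge2^{-r}$, this integral has absolute value at least $2^{-r}J>2r^3$. Hence $2^{-r}J\delta\le2r^2\max(1,\delta)$, which forces $\delta<1/r$.

Distinct integers $i,k\in[0,r)$ satisfy $|i-k|>1/r$. So, for each such $k$, the map
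\[
t\longmapsto k-\varepsilon_k\Bigl(1+\sum_{i\ne k}\frac{\varepsilon_i}{t-i}\Bigr)^{-1}
\]
sends the disc $\{t\in\Q_2:|t-k|\le\delta\}$ into itself, with Lipschitz constant at most $\delta^2r^2<1$. Its fixed point is a root of $H$. The $r$ discs are disjoint, so $H$ splits over $\Q_2$.
\end{proof}

\section{Algebraic nodes and the other classical weights}\label{sec:classical}

\begin{theorem}[Nodes of bounded degree]\label{thm:classical}
Fix a classical weight with rational parameters and an integer $D\ge1$. There is a constant $C$ with the following property. If a rule of order $n\ge2$ has $a$ nodes that are algebraic of degree at most $D$ over $\Q$, and $b$ other nodes, then
\[
n\le a+2b+C\log n .
\]
For the uniform weight, the last term may be replaced by $2^{D+2}\log_22n$.
\end{theorem}

The $a$ nodes need not lie in a common field of degree $D$. We first extend Lemma~\ref{lem:uniform}. Constants in this section may depend on the weight.

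\subsection{Normalization}

If $\alpha>1$, replace $(Q,\alpha,n)$ by $(tQ,\alpha-1,n+1)$. Treat $\beta>1$ in the same way, using the factor $1-t$. This preserves admissibility with the same $r$ and adds only rational roots. So we may assume $0<\alpha,\beta\le1$.

By Dirichlet's theorem, there is an odd prime $p$ such that $p+1$ is divisible by the denominators of the parameters. Take $\gamma\in\C_p$ with $\gamma^{p-1}=p$. Substitute $t=x$, $t=\gamma x$ and $t=\gamma^{1/2}x$ in the Jacobi, Laguerre and Hermite cases, respectively. We apply Section~\ref{sec:identity} in the new variable, where the data are as follows.
\[
\begin{array}{lcccl}
\toprule
&\sigma&\tau&c&\text{moments}\\
\midrule
\text{Jacobi}&x(1-x)&\alpha-(\alpha+\beta)x&\alpha+\beta-1&L(x^k)=(\alpha)_k/(\alpha+\beta)_k\\
\text{Laguerre}&x&\alpha-\gamma x&\gamma&L(x^k)=(\alpha)_k/\gamma^k\\
\text{Hermite}&1&-2\gamma x&2\gamma&L(x^{2k})=(\tfrac12)_k/\gamma^k,\ L(x^{2k+1})=0\\
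\bottomrule
\end{array}
\]
Here $(\rho)_k=\rho(\rho+1)\cdots(\rho+k-1)$. For a fixed positive rational $\rho\in\Z_p$, counting the factors divisible by each power of $p$ gives
\[
\ord_p(\rho)_k=\frac{k}{p-1}+O(\log(k+2)).
\]
Hence $M\le n^{O(1)}$ in all three cases.

\subsection{A lower bound for the defect}

\begin{lemma}\label{lem:classical}
With this normalization, every $(n,r)$-admissible polynomial has $\|\Delta\|\ge n^{-O(1)}$.
\end{lemma}

\begin{proof}
\emph{Case 1: $c\ne0$.} For each $N=p^j$ with $j\ge2$ even, we construct a rational function $g$ with
\begin{equation}\label{eq:multiplier}
\|g\|=1,\qquad \|\sigma g'+\tau g\|\le N^{-1},\qquad |\Res g|\ge N^{-1/2}.
\end{equation}
This suffices. By \eqref{eq:adjoint},
\[
\Res(g\Delta)=c\Res g+\Res\bigl((\sigma g'+\tau g)R\bigr),
\]
and the last term has absolute value at most $M/N$. Take the least $N$ with $N^{1/2}>M/|c|$. The first term then dominates, so $\|\Delta\|\ge|c|N^{-1/2}\ge|c|^2/(pM)$.

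To construct $g$, put $A=(1-\alpha)(N-1)$ and $u=(1-\alpha)(p+1)$. These are integers, and $A+1-\alpha=(1-\alpha)N$. If $\alpha=1$, then $A=0$. Otherwise $1\le u\le p$ and
\[
A=\bigl((p-u)+(u-1)p\bigr)\bigl(1+p^2+\dots+p^{j-2}\bigr).
\]
So the $j$ digits of $A$ in base $p$ alternate between $p-u$ and $u-1$. Define $A^*$ and $u^*$ from $\beta$ in the same way.

For the Jacobi weight, take $g=x^{-A-1}(1-x)^{-A^*-1}$. Then
\[
\sigma g'+\tau g=-Ng\,\bigl[(1-\alpha)(1-x)-(1-\beta)x\bigr],\qquad \Res g=\binom{A+A^*}{A}.
\]
By Kummer's theorem, $\ord_p\Res g$ is the number of carries in the addition of $A$ and $A^*$. There are none if $AA^*=0$. Otherwise the column sums alternate between $2p-u-u^*$ and $u+u^*-2$. Since $c\ne0$, we have $u+u^*\ne p+1$, so one of these sums is at most $p-2$. No carry leaves those columns. There are thus at most $j/2$ carries, and \eqref{eq:multiplier} holds.

For the other two weights, let $E(x)=\sum_{k<N}(\gamma x)^k/k!$. By Legendre's formula, $\ord_p(\gamma^k/k!)$ is the digit sum of $k$ divided by $p-1$. Hence $\|E\|=1$ and
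\[
\|E'-\gamma E\|=|\gamma^N/(N-1)!|\le N^{-1}.
\]
For the Laguerre weight, take $g=x^{-A-1}E(x)$. Then
\[
\sigma g'+\tau g=-(1-\alpha)Ng+x^{-A}(E'-\gamma E)(x).
\]
For the Hermite weight, take $g=x^{-N}E(x^2)$. Then
\[
\sigma g'+\tau g=-Ng/x+2x^{1-N}(E'-\gamma E)(x^2).
\]
In these two cases $\Res g=\gamma^k/k!$, with $k=A$ and $k=(N-1)/2$ respectively. The digit sum of $k$ is at most $j(p-1)/2$, so \eqref{eq:multiplier} holds.

\smallskip
\emph{Case 2: $c=0$.} This is the Jacobi weight with $\alpha+\beta=1$, so $0<\alpha<1$ and $F=x^{-1}(1-1/x)^{-\alpha}$. Since $U/F$ vanishes at infinity, $Q$ is the polynomial part of $P/F=xP\,(1-1/x)^\alpha$. The binomial series has coefficients in $\Z_p$. Hence $\|R\|=\|P\|\ge\|Q\|=1$. Moreover,
\[
-\frac{\Delta}{\sigma R}=\frac{R'}R+\frac{1-\alpha}x-\frac{1-\beta}{1-x}.
\]
Applying $\Res$ to the right side gives $z+1-\alpha$ for an integer $z\in[-n,n]$. This is a nonzero rational number with numerator $O(n)$, so its $p$-adic absolute value is at least a constant times $1/n$. The claim follows from \eqref{eq:cauchy}.
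\end{proof}

\subsection{Proof of the theorem and consequences}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Assume $r=n-a-b\ge1$, and normalize the node polynomial as above. Let $H_0$ have norm $1$ and degree $b$, and vanish at the $b$ exceptional roots.

The field $\Q_p$ has only finitely many extensions of degree at most $D$ in $\C_p$. So all the other roots, after rescaling, lie in one finite extension of $\Q_p$ that depends only on $D$ and the weight. Let $e$ be its ramification index and $\ell$ the size of its residue field.

Suppose that $k\ge1$ and $b+(\ell+1)k\le r$. Take $H=H_0\,(x^\ell-x)^k$. At a nonexceptional root with $|y|\le1$, we have $|H(y)|\le p^{-k/e}$. At one with $|y|>1$, we have $|H(y)|/|y|^r\le|y|^{-k}\le p^{-k/e}$. Since $|\sigma(y)|\le\langle y\rangle^2$, Lemma~\ref{lem:classical} and \eqref{eq:basic} give
\[
n^{-O(1)}\le\|\Delta\|\le Mp^{-k/e}\le n^{O(1)}p^{-k/e}.
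\]
Thus every such $k$ is $O(\log n)$, and $r\le b+O(\log n)$.

For the explicit bound, let the weight be uniform and $p=2$. Put $k=\lfloor\log_2n\rfloor+1$, and define $H$ by
\[
\sigma H=H_0\prod_{i=1}^D\bigl(x^{2^i}-x\bigr)^{k\lfloor D/i\rfloor}.
\]
The product has degree $kd$, where $d\le\sum_{i=1}^D2^i(D-i+1)=2^{D+2}-2D-4$. Suppose that $b+k(d+D)\le r+2$, so that $\deg H<r$. A nonexceptional root $y$ generates an extension of $\Q_2$ whose ramification index $e$ and residue degree $i$ satisfy $ei\le D$. If $|y|\le1$, the $i$-th factor gives $|\sigma(y)H(y)|\le2^{-k}$. If $|y|>1$, then $|\sigma(y)H(y)|/|y|^{r+2}\le|y|^{-kD}\le2^{-k}$. Now \eqref{eq:basic} and Lemma~\ref{lem:uniform} give $1\le n2^{-k}<1$, a contradiction. Therefore $r\le b+k(d+D)\le b+2^{D+2}\log_22n$.
\end{proof}

\begin{corollary}[Hausdorff's equations]
There is an absolute constant $C$ such that, for $d\ge2$ and $m<d-C\log d$, the equations
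\[
\sum_{q=1}^m\omega_qx_q^k=\frac1{\sqrt\pi}\int_{-\infty}^\infty t^ke^{-t^2}dt\qquad(0\le k\le d)
\]
have no solution with all $x_q$ rational.
\end{corollary}

\begin{proof}
Merge equal nodes, and take $D=1$, $b=0$ and $n=d+1$ in Theorem~\ref{thm:classical}.
\end{proof}

\begin{corollary}[The cost of a constant-factor saving]
Let $0<\delta<1$, and suppose that $D=\lfloor\log_2(\delta n/(8\log_22n))\rfloor\ge1$. A rule for $\int_0^1$ of order $n$ with at most $(1-\delta)n$ nodes has at least $\delta n/2$ nodes that are transcendental or of degree greater than $D$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:classical} gives $\delta n\le n-a-b\le b+2^{D+2}\log_22n\le b+\delta n/2$.
\end{proof}

\section{Worked examples and method comparison}\label{sec:examples}

\subsection{A four-player instance}

Simpson's rule has $n=4$, $r=1$ and $Q=x(x-1)(2x-1)$. Since $\sigma$ vanishes at $0$ and $1$, only the node $\frac12$ contributes to Lemma~\ref{lem:identity}. With $P(\frac12)=-\frac13$ we obtain
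\[
Q\Delta=-\frac1{6(2x-1)} .
\]
For $p=2$ this gives $\|\Delta\|=2$. Also $\theta(\frac12)=4=M$ and $|\sigma(\frac12)|/\langle\frac12\rangle^3=\frac12$. So \eqref{eq:basic} holds with equality for $H=1$.

\subsection{Larger games}

The table evaluates Theorem~\ref{thm:main} with $b=0$. Its first row has the size of the main example of Wei and Wei (2025). Its last row has the size of the survival model of Mohammadi et al.\ (2026).

\begin{center}
\begin{tabular}{rrrr}
\toprule
$n$&$\kappa(n)$&Gauss--Legendre nodes&Rational nodes, at least\\
\midrule
$100$&$3$&$50$&$91$\\
$10{,}000$&$7$&$5{,}000$&$9{,}979$\\
$396{,}065$&$10$&$198{,}033$&$396{,}035$\\
\bottomrule
\end{tabular}
\end{center}

Wei and Wei count $6mn-4m$ operations for the whole Shapley vector when prefix and suffix products are formed at $m$ nodes. With any exact rational rule this count is at least $(6-o(1))n^2$. It then exceeds the roughly $5n^2$ operations of their node-free polynomial method.

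\subsection{Limits of this analysis}

Over $\Q$, Newton--Cotes rules save one node when $n$ is even, and Theorem~\ref{thm:sharp}(a) allows a saving of about $\log_2n$. We do not know whether the saving over $\Q$ is bounded. Theorem~\ref{thm:sharp}(b) shows that an argument using only membership of the nodes in $\Q_2$ cannot prove this.

All the bounds concern exactness. Rounded Gauss nodes give arbitrarily small errors, and algorithms that work directly with the parameters $p_j$ are not constrained by our results.

\section*{Appendix I. An elementary proof of the bound $n-3\log_2n$}

The following argument uses only congruences and the Beta integral. Put $k=\lfloor\log_2n\rfloor$. We show that a rule for $\int_0^1$ of order $n$ with $m$ rational nodes has $m\ge n-3k$.

Scale the node polynomial $Q$ to be a product of primitive linear polynomials in $\Z[t]$. Each factor can be written as $\ell_q+2g_q$, with $\ell_q\in\{1,t,1-t\}$ and $g_q\in\Z[t]$ of degree at most $1$. Thus
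\[
Q=t^{e_0}(1-t)^{e_1}\prod_q\Bigl(1+\frac{2g_q}{\ell_q}\Bigr),\qquad e_0+e_1\le m .
\]
Modulo $2^{k+1}$, the geometric series expresses the inverse of the last product as an integer combination of products of at most $k$ fractions $g_q/\ell_q$. Multiplying this combination by $t^k(1-t)^k$ gives a polynomial $h\in\Z[t]$ of degree at most $3k$. Since $t(1-t)$ is not a zero divisor modulo $2^{k+1}$,
\[
hQ=t^A(1-t)^B+2^{k+1}G,\qquad A=e_0+k,\quad B=e_1+k,
\]
where $G\in\Z[t]$ has degree at most $m+3k$.

Suppose that $m+3k<n$. Then the rule is exact for $hQ$, which vanishes at the nodes. Therefore
\[
0=\frac{1}{(A+B+1)\binom{A+B}{A}}+2^{k+1}\int_0^1G(t)\,dt .
\]
The first term is the reciprocal of an integer. The second has an even numerator in lowest terms, because none of $1,\dots,n$ is divisible by $2^{k+1}$. The two terms cannot cancel, and so $m\ge n-3k$. \qed

\section*{References}
{\small
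\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Hausdorff, F. (1909). Zur Hilbertschen L\"osung des Waringschen Problems. \emph{Mathematische Annalen} 67, 301--305.

Holt, J. B. (1912). The irreducibility of Legendre's polynomials. \emph{Proceedings of the London Mathematical Society} (2) 11, 351--356.

Matsumura, H. (2022). Quadrature formulas for Bessel polynomials. arXiv:2205.00464.

Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S. L. (2026). QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18, P64--P79.

Reznick, B. (2010). On the length of binary forms. arXiv:1007.5485.

Robert, A. M. (2000). \emph{A Course in $p$-adic Analysis}. Springer.

Sawa, M., and Uchida, Y. (2018). Discriminants of classical quasi-orthogonal polynomials, with combinatorial and number-theoretic applications. arXiv:1802.00605.

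Sawa, M., and Uchida, Y. (2020). Algebro-geometric aspects of the Christoffel--Darboux kernels for classical orthogonal polynomials. \emph{Transactions of the American Mathematical Society} 373, 1243--1264.

Shohat, J. (1937). On mechanical quadratures, in particular, with positive coefficients. \emph{Transactions of the American Mathematical Society} 42.

Wahab, J. H. (1952). New cases of irreducibility for Legendre polynomials. \emph{Duke Mathematical Journal} 19, 165--176.

Wei, J. D., and Wei, G. (2025). An anchor-and-propagate scheme for certified $O(n^2)$ computation of Shapley vectors in cooperative product games. arXiv:2510.07572, revised version.
\par}

\end{document}
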